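\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fix}{\operatorname{Fix}}

\begin{document}

\title[Fixed points under a one-sided condition]{Fixed points of
nonsmooth mappings on Riemannian manifolds under a one-sided condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F$ be a continuous self-mapping of a complete Riemannian manifold
$M$. Suppose that at each point $x$ the increments of $F$ satisfy a
one-sided bound, with constant $K<1$, relative to the parallel
transport along some minimizing geodesic from $x$ to $F(x)$. We show
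that $F$ has a fixed point, with an optimal estimate of its location,
in each of the following situations:
\begin{enumerate}
\item $M$ is finite dimensional;
\item the squared distance is smooth near the graph of $F$, and either
$M$ has constant curvature or $F$ has modulus of continuity
$o(|\log r|^{-1/4})$ at each point;
\item $F$ has modulus of continuity $o(r^{1/2})$ at each point.
\end{enumerate}
In the second situation the fixed point is unique. These results extend
a theorem of Azagra and Ferrera, which concerns locally Lipschitz
perturbations of $C^1$ mappings away from the cut locus.
\end{abstract}

\maketitle

\section{Introduction and main results}

One-sided estimates produce fixed points for mappings which are neither
compact nor contractive. By the theorem of Minty and Browder
\cite{Minty, Browder}, a continuous self-mapping $F$ of a Hilbert space
such that $\langle F(x)-F(y),x-y\rangle\le K\|x-y\|^2$, with $K<1$, has
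exactly one fixed point. Local versions can be found in
\cite{Deimling, Kirk}.

The main fixed point theorem of Azagra and Ferrera
\cite[Theorem 48]{AF} (see also \cite{AF2}) is a result of this kind on
a complete Riemannian manifold of finite or infinite dimension. It
concerns mappings $F(x)=J(x,G(x))$, where $G$ is $C^1$ smooth, $dG$
satisfies a one-sided bound expressed through parallel transport, and
$J$ is a locally Lipschitz perturbation. It also requires $F(x)$ to
stay away from the singularities of the distance from $x$.

In this paper we will show that in finite dimensions the continuity of
$F$ is enough, and the cut locus plays no role. In infinite dimensions,
away from the cut locus, we will need only a logarithmic modulus of
continuity, and only continuity if the curvature is constant.

\begin{notation}
Throughout, $M$ is a connected, metrically complete, $C^\infty$
Riemannian manifold modelled on a real Hilbert space; see
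\cite{Klingenberg}. Derivatives are taken in the sense of Fr\'echet,
and $L_\gamma$ is the parallel transport along a geodesic $\gamma$. We
call a pair $(x,y)$ \emph{regular} if $d^2$ is $C^\infty$ near $(x,y)$.
In finite dimensions this means that $y$ is not in the cut locus of
$x$. In a Cartan--Hadamard manifold all pairs are regular.

If $F$ is continuous near $x$ and $\gamma$ joins $x$ to $F(x)$, we put
$$F_\gamma(h)=L_\gamma^{-1}\exp_{F(x)}^{-1}F(\exp_xh)\in TM_x$$
for small $h\in TM_x$. The set of fixed points of $F$ is $\Fix F$.
\end{notation}

\begin{defn}
We say that $F$ satisfies $(H_K)$ at $x$ if there is a minimizing
geodesic $\gamma$ from $x$ to $F(x)$ (constant if $F(x)=x$) such that
$$\limsup_{h\to0}\frac{\langle h,F_\gamma(h)\rangle}{\|h\|^2}\le K.$$
\end{defn}

For a differentiable $F$ this says that
$\langle L_\gamma h,dF(x)h\rangle\le K\|h\|^2$, which is the inequality
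used in \cite{AF}. Our main result is the following.

\begin{thm}\label{main}
Let $K<1$, $0<R\le\infty$, and let $F:B(x_0,R)\to M$ be a continuous
mapping which satisfies $(H_K)$ at every $x\notin\Fix F$. Suppose that
$d(x_0,F(x_0))<R(1-K)$ and that one of the following conditions holds:
\begin{enumerate}
\item[(a)] $M$ is finite dimensional;
\item[(b)] all the pairs $(x,F(x))$ are regular, and either $M$ has
constant sectional curvature or, for every $x$,
\begin{equation}\label{logmod}
d(F(x),F(y))=o\big(|\log d(x,y)|^{-1/4}\big)\quad\text{as }y\to x;
\end{equation}
\item[(c)] for every $x$, $d(F(x),F(y))=o(d(x,y)^{1/2})$ as $y\to x$.
\end{enumerate}
Then $F$ has a fixed point, and
$$d(x_0,\Fix F)\le\frac{d(x_0,F(x_0))}{1-K}.$$
\end{thm}

Equality holds for $F(x)=Kx$ on the real line. Condition \eqref{logmod}
is weaker than H\"older continuity with any exponent. Case (c), which
is the elementary one, already contains \cite[Theorem 48]{AF}; see
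Remark \ref{contains}. Away from the cut locus we also obtain
uniqueness, and hence a Riemannian theorem which includes that of Minty
and Browder.

\begin{thm}\label{unique}
Let $F:M\to M$ be continuous, and $K<1$. Suppose that, for every
$x\in M$, the pair $(x,F(x))$ is regular and $F$ satisfies $(H_K)$ at
$x$. If $M$ is finite dimensional, or has constant curvature, or
\eqref{logmod} holds at every point, then $F$ has exactly one fixed
point.
\end{thm}

In \cite[Theorem 48]{AF} the derivative $\partial J/\partial y$ has to
be $\e/C$-close to a parallel transport, where $C$ is the Lipschitz
constant of $G$. We will see that, for $K\ge0$, the factor $1/C$ can be
omitted at no cost. For compositions of differentiable mappings of a
Hilbert space, this form is already stated in \cite[Corollary 46]{AF}.

\begin{thm}\label{perturbation}
Let $K,L,\e\ge0$ with $K+L+\e<1$. Let $G:B(x_0,R)\to M$ be continuous,
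and differentiable if $\dim M=\infty$. Let $J:B(x_0,R)\times M\to M$
and $F(x)=J(x,G(x))$ satisfy:
\begin{enumerate}
\item[(i)] $J(\cdot,y)$ is $L$-Lipschitz for every $y$, and
$J(x,\cdot)$ is differentiable at $G(x)$ for every $x$;
\item[(ii)] for every $x\notin\Fix F$ there are a minimizing geodesic
$\gamma$ from $x$ to $F(x)$ and a linear isometry
$P:TM_{G(x)}\to TM_{F(x)}$ such that
$$\Big\|\frac{\partial J}{\partial y}(x,G(x))-P\Big\|\le\e,\qquad
\limsup_{h\to0}
\frac{\langle L_\gamma h,P\exp_{G(x)}^{-1}G(\exp_xh)\rangle}{\|h\|^2}
\le K;$$
\item[(iii)] $d(x_0,F(x_0))<R(1-K-L-\e)$.
\end{enumerate}
Then $F$ has a fixed point in $B(x_0,R)$.
\end{thm}

Let us comment on the proofs and on earlier work. As in \cite{AF}, we
decrease the function $d(x,F(x))$. In case (c) it suffices to move $x$
towards $F(x)$, in the spirit of Clarke's directional contractions
\cite{Clarke}. For rougher mappings the bound in this one direction is
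not enough (Remark \ref{radial}), and we solve instead the equation
$h-F_\gamma(h)=t\gamma'(0)$. In finite dimensions this is done with the
Brouwer degree; compare \cite{CFK}, where pointwise ellipticity
conditions are used in a similar way in $\mathbb R^n$.

The real difficulty is case (b). When read in a chart, $(H_K)$ is a
monotonicity condition for a pairing which depends on the value $F(x)$,
so Minty's theorem does not apply. Because of the curvature, $(H_K)$
also differs from the monotonicity of the vector field
$-\exp_x^{-1}F(x)$ in the sense of \cite{LLM}. We will use the
averaging device behind the extension theorems of Minty \cite{Minty}
and Debrunner and Flor \cite{DF}, but to select a linear operator as
well as a point. The operator absorbs the leading error terms, and this
accounts for the exponent $1/4$. We do not know whether this exponent
is optimal, or whether \eqref{logmod} can be dropped on infinite
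dimensional manifolds of variable curvature.

Cases (a) and (c) are proved in Section 2. Section 3 contains the
inversion theorem needed for case (b), and the remaining proofs are
given in Section 4.

\section{The slope of the displacement function}

The slope of a function $f$ on a metric space is
$$|\nabla f|(x)=\limsup_{y\to x}\frac{(f(x)-f(y))^+}{d(x,y)}.$$
We begin with two standard facts; for the first one see \cite{AC}.

\begin{lem}\label{ekeland}
Let $f\ge0$ be continuous on a ball $B(x_0,R)$ of a complete metric
space. If $|\nabla f|\ge\delta>0$ wherever $f>0$, and
$f(x_0)<\delta R$, then $f$ has a zero and
$d(x_0,f^{-1}(0))\le f(x_0)/\delta$.
\end{lem}
\begin{proof}
Take $0<\delta'<\delta$ and $R'<R$ with $f(x_0)<\delta'R'$. Ekeland's
principle \cite{E1} on $\overline B(x_0,R')$ gives a point $x$ which
minimizes $f+\delta'd(\cdot,x)$ and satisfies
$d(x,x_0)\le f(x_0)/\delta'<R'$. Then $|\nabla f|(x)\le\delta'$, so
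$f(x)=0$. Now let $\delta'\to\delta$.
\end{proof}

\begin{lem}\label{variation}
Let $\gamma:[0,\ell]\to M$ be a unit speed minimizing geodesic from $x$
to $y\ne x$, and $v=\gamma'(0)$. There is $C>0$ such that, for small
$h,k\in TM_x$,
$$d(\exp_xh,\exp_yL_\gamma k)\le\ell-\langle v,h-k\rangle
+C(\|h\|^2+\|k\|^2).$$
\end{lem}
\begin{proof}
Let $P_s$ be the parallel transport along $\gamma|_{[0,s]}$. The curve
$$s\mapsto\exp_{\gamma(s)}P_s\big((1-s/\ell)h+(s/\ell)k\big)$$
joins the two points. Its length is a smooth function of $(h,k)$ near
the origin, where it has value $\ell$ and, by the first variation
formula, differential $\langle v,k-h\rangle$.
\end{proof}

From now on we write $f(x)=d(x,F(x))$. When $F(x)\ne x$ and $\gamma$ is
a minimizing geodesic from $x$ to $F(x)$, we denote by $v$ its initial
unit vector. A mapping is \emph{open at} $p$ if it takes neighborhoods
of $p$ onto neighborhoods of the image of $p$.

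\begin{lem}\label{descent}
Suppose that $F(x)\ne x$, that $I-F_\gamma$ is open at $0$, and that
$\liminf_{h\to0}\|h-F_\gamma(h)\|/\|h\|\ge\delta>0$. Then
$|\nabla f|(x)\ge\delta$.
\end{lem}
\begin{proof}
There are $t_n\downarrow0$ and $h_n\to0$ with
$h_n-F_\gamma(h_n)=t_nv$. We have $0<\|h_n\|\le(1/\delta+o(1))t_n$,
hence $F_\gamma(h_n)=O(t_n)$. Lemma \ref{variation} gives
$f(\exp_xh_n)\le f(x)-t_n+O(t_n^2)$.
\end{proof}

\begin{lem}\label{degree}
Let $T$ be a continuous $\mathbb R^n$-valued mapping defined near
$p\in\mathbb R^n$. If $\mu(q-p)+Tq-Tp\ne0$ for all $q\ne p$ in a
neighborhood of $p$ and all $\mu\ge1$, then $I+T$ is open at $p$.
\end{lem}
\begin{proof}
The homotopy $q-p+\lambda(Tq-Tp)$, $0\le\lambda\le1$, has no zeros on
small spheres about $p$. So $I+T$ has degree one on every small ball
about $p$, with respect to $p+Tp$ and to all nearby values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} in cases (a) and (c)]
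By Lemma \ref{ekeland} it is enough to see that $|\nabla f|(x)\ge1-K$
when $F(x)\ne x$. Let $\gamma$ be given by $(H_K)$. Uniformly in
$\mu\ge1$ we have
\begin{equation}\label{lower}
\|\mu h-F_\gamma(h)\|\ge(\mu-K-o(1))\|h\|\quad\text{as }h\to0.
\end{equation}
In case (a) we apply Lemmas \ref{degree} and \ref{descent}. In case (c)
we have $\|F_\gamma(tv)\|^2=o(t)$ as $t\downarrow0$, so Lemma
\ref{variation} yields
\[f(\exp_xtv)\le f(x)-t+\langle v,F_\gamma(tv)\rangle+o(t)
\le f(x)-(1-K)t+o(t).\qedhere\]
\end{proof}

\section{A local inversion theorem in Hilbert spaces}

Let $X$ be a real Hilbert space, and let $D$ be a $C^3$ mapping from a
neighborhood of the origin of $X^3$ into $X$ such that $D(p,y,y)=0$ and
$D(0,0,y)=y$. One should think of $D(p,y,y')$ as a curved substitute
for $y'-y$. We put
$$A_p(y,y')=\tfrac12\big(D(p,y,y')-D(p,y',y)\big).$$

\begin{thm}\label{inversion}
Let $T$ be a continuous mapping from a neighborhood of $0\in X$ into
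$X$, with $T0=0$, and let $0\le K_1<1$. Suppose that for each $p$ near
$0$ the inequality
\begin{equation}\label{good}
\langle q-p,D(p,Tp,Tq)\rangle\ge-K_1\|q-p\|^2
\end{equation}
holds for all $q$ in some neighborhood of $p$. Assume also one of the
following:
\begin{enumerate}
\item[(i)] $\dim X<\infty$;
\item[(ii)] $\|Tq-Tp\|=o(|\log\|q-p\||^{-1/4})$ as $q\to p$, for each
$p$;
\item[(iii)] there is an $X$-valued $C^1$ mapping $\Sigma$ near the
origin of $X^2$, with $\partial_2\Sigma(0,0)=I$, such that $A_p(y,y')$
is always a scalar multiple of $\Sigma(p,y')-\Sigma(p,y)$.
\end{enumerate}
Then $I+T$ restricts to a homeomorphism between two neighborhoods of
$0$ whose inverse is $\sigma$-Lipschitz, where $\sigma=4/(1-K_1)$.
\end{thm}

\begin{proof}
Set $\eta=1/(36\sigma)$, $\tau=1/(16\sigma)$ and $\mu_j=(1+\tau)^j$.
Choose an open ball $Y$ about $0$ such that on $Y^3$ the derivatives of
$D$ up to order three are bounded, $\|\partial_3D-I\|\le\eta$ and
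$\|\partial_2D+I\|\le\eta$. Then
\begin{equation}\label{Aclose}
\|\partial_2A_p(y,y')-I\|\le\eta\qquad(p,y,y'\in Y).
\end{equation}
In case (iii) we also require that $\Sigma$ is Lipschitz and
$\|\partial_2\Sigma-I\|\le\eta$ on $Y^2$. The letter $C$ will denote
positive constants depending only on $\sigma$ and on these bounds.

Fix a ball $\Omega=B(0,r_1)\subset Y$, $r_1<1/4$, on which the
hypotheses hold, and such that $T(\Omega)\subset Y$ has diameter at
most $1/2$. In case (iii) we also make the oscillation of
$\Sigma(q,Tq)$ on $\Omega$ at most $1$.

We call $(p,q)\in\Omega^2$ a \emph{good pair} if \eqref{good} holds
and, in case (ii), also $\|Tq-Tp\|\le\omega(\|q-p\|)$. Here
$\omega(t)=\beta|\log t|^{-1/4}$, $\omega(0)=0$, and $\beta>0$ is a
constant, fixed in Step 5, which depends only on $\sigma$ and the
bounds above. For each $p$, the pair $(p,q)$ is good for all $q$ near
$p$. Given a pair $(p,q)$ and a mapping $S$, we write $\Delta S=Sq-Sp$;
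in particular $\Delta I=q-p$.

\medskip
\noindent{\bf Step 1. Admissible mappings.}
Put $N_\mu=\mu\|\Delta I\|+\|\Delta T\|$. We say that $S:\Omega\to X$
is \emph{admissible of size} $\mu\ge1$ if
$$\|\Delta S-\mu\Delta I-\Delta T\|\le3\eta N_\mu$$
for all pairs. For such an $S$,
\begin{equation}\label{expand}
\mu\|\Delta I\|+\|\Delta T\|\le\sigma\|\Delta S\|
\quad\text{on good pairs.}
\end{equation}
Indeed, let $w=\mu\Delta I+\Delta T$. Since
$\|D(p,Tp,Tq)-\Delta T\|\le\eta\|\Delta T\|$, taking the scalar product
of $w$ with $\Delta I$ gives
$(1-K_1)\mu\|\Delta I\|\le\|w\|+\eta N_\mu$. As
$N_\mu\le\|w\|+2\mu\|\Delta I\|$, we get
$$\frac4\sigma N_\mu\le3\|w\|+2\eta N_\mu
\le3\|\Delta S\|+11\eta N_\mu,$$
and \eqref{expand} follows.

Suppose that $S$ is open at $p$. For any unit vector $e$ there are
$t_i\downarrow0$ and $q_i\to p$ with $Sq_i=Sp+t_ie$, and eventually
$\|q_i-p\|\le\sigma t_i/\mu$. Therefore
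\begin{equation}\label{slope}
\text{the slope of }\|S(\cdot)-z\|\text{ at }p
\text{ is at least }\mu/\sigma\text{ whenever }z\ne Sp.
\end{equation}
If $S'$ is admissible and $\|\Delta(S'-S)\|\le\frac12\|\Delta S\|$ on
good pairs, the same points show that the slope of $\|S'(\cdot)-z\|$ at
$p$ is at least $1/(2\sigma)$ for $z\ne S'p$. By Lemma \ref{ekeland},
$S'$ is then open on every open set on which $S$ is open.

The segment joining two admissible mappings consists of admissible
mappings, and by \eqref{expand} it can be traversed in finitely many
steps of this kind. Hence the largest open set $W\subset\Omega$ on
which $S$ is open is the same for all admissible $S$. Our first aim is
to show that $W=\Omega$. In case (i) this follows from \eqref{expand}
and Lemma \ref{degree}.

\medskip
\noindent{\bf Step 2. A category argument.}
Assume (ii) or (iii), and suppose that $Z=\Omega\setminus W$ is
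nonempty. The sets
$$Z_m=\{p\in Z:\ (p,q)\text{ is good whenever }
q\in\Omega,\ \|q-p\|<1/m\}$$
are closed in $Z$ and cover $Z$. By Baire's theorem there is a closed
ball $B=\overline B(p_0,r)\subset\Omega$, with $p_0\in Z$, such that
\emph{all pairs in $(Z\cap B)\times B$ are good}.

Let $q,q'\in Z\cap B$ and $\bar p\in\Omega$. We add the inequalities
\eqref{good} for $(q,q')$ and $(q',q)$. Since $D(\cdot,y,y)=0$, we have
$\|D(q,y,y')-D(\bar p,y,y')\|\le C\|q-\bar p\|\|y'-y\|$. Thus, for the
pair $(q,q')$,
\begin{equation}\label{sym}
\langle\Delta I,A_{\bar p}(Tq,Tq')\rangle\ge-\|\Delta I\|^2
-C(\|q-\bar p\|+\|q'-\bar p\|)\|\Delta I\|\|\Delta T\|.
\end{equation}

\medskip
\noindent{\bf Step 3. Holes.}
In Steps 3 to 5 we consider mappings $S=\Lambda+Q$, where $\Lambda$ is
linear, $\|\Lambda-\mu I\|\le\eta\mu$, and $Q$ is as follows. In case
(ii), $Q=\Theta\circ T$ for some $\Theta:Y\to X$ such that $\Theta-I$
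is $3\eta$-Lipschitz. In case (iii), $Qq=\Sigma(q,Tq)$. We always take
$\mu\ge4$ so large that these mappings are admissible of size $\mu$ and
$5\sigma/\mu<r/2$.

Let $p\in Z\cap B(p_0,r/2)$, $\|Sp-z\|\le3$ and $\rho=\dist(z,S(B))$.
We claim that
\begin{gather}
\rho\le\sup\{\|Qq-Qp\|:\ \|q-p\|\le4/\mu\}\le1,\label{small}\\
\text{either }\rho=0\text{ or }\rho=\dist(z,S(Z\cap B)).
\label{dichotomy}
\end{gather}
For \eqref{small}, take $q=p+\Lambda^{-1}(z-Sp)$ and note that
$Sq-z=Qq-Qp$. For \eqref{dichotomy}, let $\rho>0$ and $0<\e<1/\sigma$.
Ekeland's principle gives $q\in B$ with $\|Sq-z\|\le\rho+\e$ which
minimizes $\|S(\cdot)-z\|+\e\|\cdot-q\|$ on $B$. By \eqref{expand},
$\|q-p\|\le5\sigma/\mu$, so $q$ is interior to $B$. Then \eqref{slope}
forces $q\in Z$, and the claim follows.

By a \emph{hole} with radius $\rho$ and base point $p$ we mean a triple
$(S,z,p)$ such that
$$p\in Z\cap B,\qquad 0<\rho=\dist(z,S(B))\le1,\qquad
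\|Sp-z\|\le2\rho.$$
By \eqref{small}, \eqref{dichotomy} and \eqref{expand}, whenever
$\rho>0$ in the situation of the claim, there is a hole $(S,z,p')$ with
$\|p'-p\|\le5\sigma/\mu$.

\medskip
\noindent{\bf Step 4. Passing from size $\mu$ to size $(1+\tau)\mu$.}
Let $(S,z,p)$ be a hole with $p\in B(p_0,r/2)$, and let
$$Z'=\{q\in Z\cap B:\ \|Sq-z\|\le2\rho\}
\subset\overline B(p,4\sigma\rho/\mu).$$
Let $0\le\kappa<1/\tau$. Suppose that for each finitely supported
probability measure $\nu$ on $Z'$ there is a linear operator $U$ with
$\|U-I\|\le\eta$ and
\begin{equation}\label{average}
\iint\langle U\Delta I,\Delta S\rangle\,d\nu\,d\nu\ge
-\frac\kappa\mu\iint\|\Delta S\|^2\,d\nu\,d\nu .
\end{equation}
We will find a hole with the same $Q$, with size $(1+\tau)\mu$, with
radius at least $(1-\tau\kappa)\rho$, and with base point within
$5\sigma/\mu$ of $p$.

The convex set
$\mathcal K=\{(U,a):\|U-I\|\le\eta,\ \|a\|\le8\sigma\rho/\mu\}$ is
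compact for the product of the weak operator topology and the weak
topology of $X$. For $q\in Z'$ the function
$$\ell_q(U,a)=\langle U(q-p)-a,Sq-z\rangle+\frac\kappa\mu\|Sq-z\|^2$$
is affine and continuous on $\mathcal K$. Given $\nu$, take $U$ as in
\eqref{average} and $a=\int U(q-p)\,d\nu(q)$. Then $(U,a)\in\mathcal K$
and
$$\int\ell_q(U,a)\,d\nu=
\frac12\iint\langle U\Delta I,\Delta S\rangle\,d\nu\,d\nu
+\frac\kappa\mu\int\|Sq-z\|^2d\nu\ge0,$$
because $\frac12\iint\|\Delta S\|^2\le\int\|Sq-z\|^2$. So every convex
combination of the $\ell_q$ is nonnegative somewhere on $\mathcal K$.
By separation in $\mathbb R^m$, the compact convex set
$(\ell_{q_1},\dots,\ell_{q_m})(\mathcal K)$ meets the nonnegative
orthant for any $q_1,\dots,q_m\in Z'$. By compactness there is one
$(U,a)\in\mathcal K$ with $\ell_q(U,a)\ge0$ for all $q\in Z'$.

For $0\le s\le\tau$ put $S_s=S+s\mu U$ and $z_s=z+s\mu(Up+a)$. Then
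$S_s$ is of the form considered in Step 3, with size $(1+s)\mu$, and
$$S_sq-z_s=Sq-z+s\mu\big(U(q-p)-a\big).$$
If $q\in Z'$, the scalar product with $Sq-z$ gives
$\|S_sq-z_s\|\ge(1-s\kappa)\rho$. If $q\in(Z\cap B)\setminus Z'$ and
$m=\|Sq-z\|>2\rho$, then $\mu\|U(q-p)-a\|\le8\sigma m$ by
\eqref{expand}, so $\|S_sq-z_s\|\ge m/2>\rho$. Moreover
$\|S_sp-z_s\|\le3$.

Thus, by \eqref{dichotomy}, the continuous function
$s\mapsto\dist(z_s,S_s(B))$ takes its values in
$\{0\}\cup[(1-\tau\kappa)\rho,\infty)$. It is positive at $s=0$, so it
is at least $(1-\tau\kappa)\rho$ at $s=\tau$. Step 3 now provides the
required hole.

\medskip
\noindent{\bf Step 5. There are no holes.}
Let $n_0$ be a large integer and $S=\mu_{n_0}I+Q$, where $Q=T$ in case
(ii). We claim that
\begin{equation}\label{dense}
\overline B(Sp,1)\subset\overline{S(B)}
\quad\text{for all }p\in Z\cap B(p_0,r/4).
\end{equation}
Otherwise Step 3 gives a hole of size $\mu_{n_0}$, with some radius
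$\rho_0>0$. We will construct holes of all the sizes $\mu_j$,
$j\ge n_0$. Stage $j$ consists of one application of Step 4, preceded
by at most one change of $Q$. Each of these operations moves the base
point by at most $5\sigma/\mu_j$. Hence, with $C_1=10\sigma(2+1/\tau)$,
all base points and all sets $Z'$ from stage $n$ on lie within
$C_1/\mu_n$ of the base point with which stage $n$ begins. Taking
$2C_1/\mu_{n_0}<r/4$, we ensure that the base points stay in
$B(p_0,r/2)$.

\smallskip
\emph{Case} (iii). Both $A_p(y,y')$ and $\Sigma(p,y')-\Sigma(p,y)$ are
within $\eta\|y'-y\|$ of $y'-y$, so their ratio lies in $[1/2,2]$ when
$y\ne y'$. Then \eqref{sym} with $\bar p=q$ gives
$\langle\Delta I,\Delta Q\rangle\ge-C\|\Delta I\|^2$ on $(Z\cap B)^2$.
For large $n_0$, therefore, \eqref{average} always holds with $U=I$ and
$\kappa=0$, and the radii never decrease. But the base points converge
to a point of $B$, so \eqref{small} and the continuity of $Q$ at that
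point imply that the radii tend to $0$. This is a contradiction.

\smallskip
\emph{Case} (ii). We group the stages in blocks $n_k\le j<n_{k+1}$,
where $n_k=625^kn_0$. Let $(S,z,\bar p)$, with $S=\Lambda+Q$ and radius
$\rho_k$, be the hole with which the $k$-th block begins. Put
$$b=T\bar p,\quad A=A_{\bar p},\quad E(y)=\partial_2A(y,b),\quad
\Theta(y)=E(b)^{-1}A(b,y).$$
By \eqref{Aclose}, $\Theta-I$ is $3\eta$-Lipschitz on $Y$.

We first replace $S$ by $S'=\Lambda+\Theta\circ T$, and $z$ by
$z'=z+S'\bar p-S\bar p$. If $q\in B$ and $m=\|Sq-z\|\ge\rho_k$, then
\eqref{expand} gives
$$\|S'q-z'\|\ge m-6\eta\|Tq-b\|\ge m-6\eta\sigma(m+2\rho_k)\ge m/2.$$
Since $\|S'\bar p-z'\|\le2$, Step 3 yields a hole for $S'$ of radius at
least $\rho_k/2$. We keep $Q=\Theta\circ T$ for the rest of the block.

Next we check \eqref{average} for any hole of this block, whose mapping
and size we denote again by $S=\Lambda+Q$ and $\mu$. Let
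$t_k=C_1/\mu_{n_k}$ and $\omega_k=\omega(t_k)$. If $n_0$ is large then,
for all $k$,
\begin{equation}\label{omega}
t_k\le\omega_k^2\qquad\text{and}\qquad
\omega_k^4\le\frac{2\beta^4}{\tau n_k}.
\end{equation}
The set $Z'$ lies within $t_k$ of $\bar p$, so $T(Z')$ is contained in
the convex set $Y_k=Y\cap\overline B(b,\omega_k)$. Define
$$\Psi(y,y')=A(y,y')-E(y)\Theta(y').$$
The derivative $\partial_2\Psi(y,y')$ vanishes both for $y=b$ and for
$y'=b$. Hence $\|\partial_2\Psi(y,y')\|\le C\|y-b\|\|y'-b\|$, and
$\Psi(y,\cdot)$ is $C\omega_k^2$-Lipschitz on $Y_k$ for each
$y\in Y_k$.

Given $\nu$, put
$$\Phi(y')=\int A(Tq,y')\,d\nu(q),\qquad E_\nu=\int E(Tq)\,d\nu(q).$$
Then $\|E_\nu-I\|\le\eta$, and $\Phi-E_\nu\Theta$ is
$C\omega_k^2$-Lipschitz on $Y_k$. Since $A$ is antisymmetric,
$\int\Phi(Tq)\,d\nu=0$ and
$$\iint\langle q'-q,A(Tq,Tq')\rangle
=2\int\langle q,\Phi(Tq)\rangle
=\iint\langle q'-q,\Phi(Tq')-\Phi(Tq)\rangle,$$
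all integrals being taken with respect to $\nu$. Combining this with
\eqref{sym} and \eqref{omega}, we obtain
$$\iint\langle\Delta I,E_\nu\Delta Q\rangle\ge
-\iint\big(\|\Delta I\|^2+C\omega_k^2\|\Delta I\|\|\Delta T\|\big).$$
Take $U=E_\nu^*$. As
$\langle U\Delta I,\Lambda\Delta I\rangle\ge\frac\mu2\|\Delta I\|^2$,
$\mu\ge4$ and $\|\Delta T\|\le\sigma\|\Delta S\|$, it follows that
$$\iint\langle U\Delta I,\Delta S\rangle\ge
\iint\Big(\frac\mu4\|\Delta I\|^2
-C\omega_k^2\|\Delta I\|\|\Delta S\|\Big)
\ge-\frac{C_2\omega_k^4}{\mu}\iint\|\Delta S\|^2.$$
Here $C_2$ depends only on $\sigma$ and on the bounds for $D$. Thus
\eqref{average} holds with $\kappa=C_2\omega_k^4$.

The constant $\beta$ is defined by $2500\,C_2\beta^4=1$. By
\eqref{omega} we then have $n_{k+1}\tau\kappa\le1/2$. So Step 4 applies
at every stage of the block, and
$$\rho_{k+1}\ge\tfrac12(1-\tau\kappa)^{n_{k+1}}\rho_k\ge\rho_k/4.$$
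Hence $\rho_k\ge4^{-k}\rho_0$. On the other hand, \eqref{small} gives
$\rho_k\le2\omega(4/\mu_{n_k})=O(5^{-k})$. This contradiction proves
\eqref{dense}.

\medskip
\noindent{\bf Step 6. Openness.}
Let $S$ and $p$ be as in \eqref{dense}. For each unit vector $e$ and
$0<t<1$ there is $q\in B$ with $\|Sq-Sp-te\|\le t^2$, and then
$\|q-p\|\le\sigma(t+t^2)/\mu_{n_0}$ by \eqref{expand}. So \eqref{slope}
holds at the points of $Z\cap B(p_0,r/4)$. It also holds at the points
of $W$. By Lemma \ref{ekeland}, $S$ is open on $B(p_0,r/4)$, which
contradicts $p_0\in Z$. Therefore $W=\Omega$ in all three cases.

\medskip
\noindent{\bf Step 7. Injectivity.}
Write $T_\mu=\mu I+T$ for $\mu\ge1$. By \eqref{slope} and Lemma
\ref{ekeland},
\begin{equation}\label{regular}
\dist(q,T_\mu^{-1}(z))\le\frac\sigma\mu\|T_\mu q-z\|
\end{equation}
whenever $\|q\|$ and the right-hand side are both less than $r_1/2$.
Choose $0<r_2<r_1/4$ such that $\min\{2^{j+1}r_2,1/\mu_j\}<r_1/4$ for
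all $j\ge0$.

Suppose that $T_1p=T_1q_0$ for two different points
$p,q_0\in B(0,r_2)$. We construct points $q_j\in\Omega$ such that
$$T_{\mu_j}q_j=T_{\mu_j}p,\qquad
0<\|q_j-p\|\le\min\{2^{j+1}r_2,1/\mu_j\}.$$
The bound $1/\mu_j$ follows from the equation, since the oscillation of
$T$ is less than $1$. Given $q_j$, we have
$\|T_{\mu_{j+1}}q_j-T_{\mu_{j+1}}p\|=\tau\mu_j\|q_j-p\|$. So
\eqref{regular} provides a solution $q_{j+1}$ of the next equation with
$\|q_{j+1}-q_j\|\le\|q_j-p\|/8$, and the induction continues. Now
$q_j\to p$, so the pair $(p,q_j)$ is good for large $j$, which
contradicts \eqref{expand}.

Thus $I+T$ is continuous, open and injective on $B(0,r_2)$. By
\eqref{regular} its inverse is $\sigma$-Lipschitz near $0$.
\end{proof}

\section{Applications to fixed points on Riemannian manifolds}

Let us first observe that near a regular pair $(x,y)$, $x\ne y$,
minimizing geodesics exist, are unique, and depend smoothly on their
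endpoints. Indeed, put
$V(x',y')=-\frac12\operatorname{grad}_{x'}d^2(x',y')$. By Lemma
\ref{variation}, a minimizing geodesic from $x'$ to $y'$ can only be
$t\mapsto\exp_{x'}(tV)$, $0\le t\le1$. By Ekeland's theorem \cite{E2},
the points joined to $x'$ by a minimizing geodesic are dense in $M$. So
the identities $\exp_{x'}V=y'$ and $\|V\|=d(x',y')$ hold on a dense set
of pairs near $(x,y)$, and by continuity at all of them. We write
$L_{x'y'}$ for the corresponding parallel transport, which depends
smoothly on $(x',y')$.

\begin{prop}\label{chart}
Let $F(x)\ne x$, let the pair $(x,F(x))$ be regular, and let $\gamma$
be its minimizing geodesic. Suppose that near $x$ the mapping $F$ is
continuous and satisfies $(H_K)$, with $K<1$. Assume that
$\dim M<\infty$, or that \eqref{logmod} holds at the points near $x$,
or that $M$ has constant curvature. Then $I-F_\gamma$ is a
homeomorphism between two neighborhoods of $0$, with a
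$\sigma$-Lipschitz inverse, where $\sigma=8/(1-\max\{K,0\})$.
\end{prop}
\begin{proof}
Put $X=TM_x$, $\varphi=\exp_x$, $\psi(y)=\exp_{F(x)}(-L_\gamma y)$ and
$T=-F_\gamma$, so that $F\circ\varphi=\psi\circ T$. The mapping
$$D(p,y,y')=-d\varphi(p)^*\,L_{\varphi(p)\psi(y)}^{-1}\,
\exp_{\psi(y)}^{-1}\psi(y')$$
is smooth near the origin, $D(p,y,y)=0$ and $D(0,0,y)=y$.

Fix a small $p$, and let $\tilde\gamma$ be the minimizing geodesic from
$\varphi(p)$ to $F(\varphi(p))$. As $q\to p$ we have
$$h:=\exp_{\varphi(p)}^{-1}\varphi(q)=d\varphi(p)(q-p)+O(\|q-p\|^2)$$
and $F_{\tilde\gamma}(h)\to0$. Hence
$$\langle q-p,D(p,Tp,Tq)\rangle
=-\langle h,F_{\tilde\gamma}(h)\rangle+o(\|q-p\|^2).$$
Since $\|d\varphi(p)\|\to1$ as $p\to0$, condition $(H_K)$ gives
\eqref{good} with $K_1=(1+\max\{K,0\})/2$. In the first two cases the
result now follows from Theorem \ref{inversion}(i) and (ii).

It remains to check condition (iii) of that theorem when
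$\dim M=\infty$ and the curvature is a constant $c$. After rescaling,
$c$ is $1$, $0$ or $-1$. Accordingly, let $s(r)$ be $\sin r$, $r$ or
$\sinh r$, and let $\theta(r)$ be $\tan(r/2)$, $r/2$ or $\tanh(r/2)$.
For $(x',y')$ near $(x,F(x))$ write $V=V(x',y')$ and $r=\|V\|$. The
Jacobi equation gives
$$d\exp_{x'}(V)w=L_{x'y'}\Big(w^{\parallel}
+\frac{s(r)}r\,w^\perp\Big),$$
where the components are taken with respect to $V$. If $c=1$ then
$r<\pi$. Indeed, longer geodesics do not minimize, and $r=\pi$ is
excluded because $d\exp_{x'}(V)$ is onto, as we see by differentiating
$\exp_{x'}V(x',y')=y'$.

Consider the stereographic coordinates $\Pi_{x'}(y')=\theta(r)V/r$.
Since $\theta'=\theta/s=(1+c\theta^2)/2$, we have
\begin{equation}\label{conformal}
d\Pi_{x'}(y')=\theta'(r)L_{x'y'}^{-1}.
\end{equation}
So $\Pi_{x'}$ is a local isometry into the model metric
$4\|du\|^2/(1+c\|u\|^2)^2$, whose geodesics are arcs of circles or
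lines.

Let $x'=\varphi(p)$ and $y\ne y'$ be small. The short geodesic from
$\psi(y)$ to $\psi(y')$ is mapped by $\Pi_{x'}$ onto such an arc; let
$e_0,e_1$ be the Euclidean unit tangent vectors at its ends. By
\eqref{conformal},
$$A_p(y,y')=-\tfrac12\,d(\psi(y),\psi(y'))\,d\varphi(p)^*(e_0+e_1),$$
and $e_0+e_1$ is parallel to the chord of the arc. Thus (iii) holds
with
\[\Sigma(p,y)=-\theta'(f(x))^{-1}\,d\varphi(p)^*\,
\Pi_{\varphi(p)}(\psi(y)).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} in case (b)]
Proposition \ref{chart}, inequality \eqref{lower} and Lemma
\ref{descent} give $|\nabla f|\ge1-K$ wherever $f>0$. We conclude by
Lemma \ref{ekeland}.
\end{proof}

For uniqueness we follow Katriel's idea \cite{Katriel} of using a
mountain pass theorem. The \emph{weak slope} $|df|(x)$ of a continuous
function $f$ on $M$ is the supremum of the numbers $\lambda\ge0$ for
which there are $\e>0$ and a continuous $H:B(x,\e)\times[0,\e]\to M$
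with
$$d(H(y,t),y)\le t,\qquad f(H(y,t))\le f(y)-\lambda t.$$
The result we need holds in any complete metric space \cite{DM}. Let
$m$ be the infimum, over all paths joining two points $a$ and $b$, of
the maximum of $f$ on the path. If $\max\{f(a),f(b)\}<m<\infty$, then
there are points $x_n$ with $f(x_n)\to m$ and $|df|(x_n)\to0$.

\begin{proof}[Proof of Theorem \ref{unique}]
By Theorem \ref{main}, $\Fix F\ne\emptyset$ and
$f\ge(1-K)\,d(\cdot,\Fix F)$ on $M$. By \eqref{lower} each fixed point
is isolated. So if $a\ne b$ were two fixed points, $f$ would have a
positive lower bound on a small sphere about $a$, and we would have
$m>0$. It is therefore enough to show that $|df|(x)\ge1/(4\sigma)$
whenever $f(x)>0$.

With the notation of Proposition \ref{chart} and its proof, let $g$ be
the local inverse of $I+T$. For small $p$ and $t\ge0$ put
$$p_t=g\Big(p+Tp+\frac{t}{2\sigma}v\Big),\qquad
H(\varphi(p),t)=\varphi(p_t).$$
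Then $\|p_t-p\|\le t/2$, $\|Tp_t-Tp\|\le t$ and
$d(\varphi(p_t),\varphi(p))\le t$. The function
$(p,y)\mapsto d(\varphi(p),\psi(y))$ is $C^1$, and by Lemma
\ref{variation} its differential at the origin is
$-\langle v,p+y\rangle$. Hence
$f(\varphi(p_t))\le f(\varphi(p))-t/(4\sigma)$ for small $p$ and $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{perturbation}]
By (i), $F$ is continuous. Fix $x\notin\Fix F$. By Lemma \ref{ekeland}
it is enough to prove that $|\nabla f|(x)\ge1-K-L-\e$. Put
$$g(h)=L_\gamma^{-1}P\exp_{G(x)}^{-1}G(\exp_xh),\qquad
g_1(h)=L_\gamma^{-1}\exp_{F(x)}^{-1}J(x,G(\exp_xh)).$$
As $h\to0$ we have
\begin{equation}\label{split}
\|g_1(h)-g(h)\|\le(\e+o(1))\|g(h)\|,\quad
\|F_\gamma(h)-g_1(h)\|\le(L+o(1))\|h\|.
\end{equation}
Take $K'>K$ and $\e'>\e$ with $K'+L+\e'<1$. For small $h$ we have
$\langle h,K'h-g(h)\rangle\ge0$. So for all $\mu\ge1$ the number
$w=\|\mu h-g(h)\|$ satisfies
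$$w\ge(\mu-K')\|h\|,\qquad w\ge\|K'h-g(h)\|\ge\|g(h)\|-K'\|h\|.$$
Consequently
\begin{equation}\label{resolvent}
\|\mu h-g_1(h)\|\ge(1-\e')w-\e'K'\|h\|\ge(1-\e'-K')\|h\|.
\end{equation}
If $\dim M<\infty$, the slope estimate follows from \eqref{split},
\eqref{resolvent} and Lemmas \ref{degree} and \ref{descent}.

If $G$ is differentiable, let $E=dg_1(0)$. By \eqref{resolvent}, the
operators $\mu I-E$, $\mu\ge1$, are all bounded below by $1-\e-K$. They
are invertible for large $\mu$, and hence, by the method of continuity,
for $\mu=1$. Let $u=(I-E)^{-1}v$. By \eqref{split} and Lemma
\ref{variation},
$$f(\exp_xtu)\le f(x)-t+Lt\|u\|+o(t)\quad\text{as }t\downarrow0.$$
Therefore $|\nabla f|(x)\ge1/\|u\|-L\ge1-\e-K-L$.
\end{proof}

We end with some comments on the hypotheses.

\begin{rem}\label{contains}
Under the assumptions of \cite[Theorem 48]{AF} the mapping $F$ is
locally Lipschitz, and the minimizing geodesics are assumed to exist.
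Moreover \eqref{split} holds with $\e/C$ in place of $\e$, and
$\|g(h)\|\le C\|h\|$, where $C$ is the Lipschitz constant of $G$. So
$F$ satisfies $(H_{K+L+\e})$, and that theorem follows from Theorem
\ref{main}(c), whatever the sign of $K$.
\end{rem}

\begin{rem}
In \cite{AF} the restriction on the cut locus is motivated by the
antipodal mapping of the sphere. That mapping is already excluded by
$(H_K)$, since it satisfies $\langle L_\gamma v,dF(x)v\rangle=1$ for
every minimizing $\gamma$. The cut locus does matter for uniqueness.
The mapping $z\mapsto\bar z$ of the unit circle satisfies $(H_{-1})$
everywhere and has two fixed points, so regularity cannot be omitted
from Theorem \ref{unique}.
\end{rem}

\begin{rem}\label{radial}
The proof of case (c) uses $(H_K)$ only for $h=tv$, $t>0$. Under this
weaker hypothesis the modulus $o(r^{1/2})$ is sharp. On
$X=\mathbb R\times L^2(\mathbb R)$ define
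$$\xi(s,u)=(1,\chi_{[2s,2s+1]}),\qquad F(x)=x+\xi(x).$$
Then $F$ is locally $\frac12$-H\"older and has no fixed point. However,
for $h=t\xi(x)$ with $0<t\le1/2$,
$$\langle h,F(x+h)-F(x)\rangle=2t^2-2t^2=0.$$
So case (b) depends on the bound in the other directions as well.
\end{rem}

\end{document}
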